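# 0/1–Integer Programming: How Large and How Many Objective Functions an Oracle Must Handle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schulz, Weismantel, and Ziegler showed that a linear function $c\in\mathbb Z^n$ can be maximized over any set $\mathcal F\subseteq\{0,1\}^n$ by applying an augmentation oracle to truncations of $c$. We ask whether a different black-box reduction, possibly adaptive and randomized, could use smaller or fewer objective functions.

- **Size.** Fix $\delta>0$ and let $n$ be large. For every integer $C$ with $2\le C\le n^{(1/2-\delta)n}$, some $c$ with largest coefficient $C$ requires $2^{\Omega(n)}$ calls if the oracle accepts only integer coefficients of absolute value at most $C-1$. This holds even for an optimization oracle. The constant $1/2$ is best possible.
- **Number.** For $C<2^n$, a reduction that presents $m$ different objective functions to an augmentation oracle, and has no other access to $\mathcal F$, needs $\Omega(mC^{1/m})$ calls in the worst case. Scaling attains this bound up to a factor $\mathcal O(n)$.

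The first result extends the weight lower bounds of Håstad and of Alon and Vũ from a single inequality to exponentially large systems of inequalities.

## 1 Introduction

Let $\mathcal F\subseteq\{0,1\}^n$ be a set of which one point is known. We consider oracles for the following two tasks.

> **The Optimization Problem (OPT)**
> On input $w\in\mathbb Z^n$, return a point of $\mathcal F$ at which $w$ is maximal.

> **The Augmentation Problem (AUG)**
> On input $w\in\mathbb Z^n$ and $x\in\mathcal F$, return some $y\in\mathcal F$ with $wy>wx$, or report that there is none.

Schulz, Weismantel, and Ziegler [SWZ95] proved that the two are strongly polynomial time equivalent. To maximize a vector $c$ of norm $C=|c|_\infty\ge2$, their bit-scaling algorithm makes $\mathcal O(n\log C)$ calls of (AUG). It uses $\mathcal O(\log C)$ different objective functions, all of norm at most $C$. The preprocessing of Frank and Tardos [FT87] caps the norm at $2^{\mathcal O(n^3)}$. If only oracle calls are counted, a classical determinant argument lowers this cap to $n^{n/2}$.

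The equivalence would be considerably stronger if it needed the oracle only for small objective functions. An algorithm for an unweighted problem, or a pseudo-polynomial one, could then be used on larger weights. A reduction has many possibilities here. It can combine the answers for many small vectors, and it can choose each vector after seeing the earlier answers. We show that, almost all the way up to the cap $n^{n/2}$, this does not lower the required norm even by one.

Our model is the following. An *algorithm* knows $c$, knows that $0\in\mathcal F$, and learns about $\mathcal F$ only from the oracle. It may be randomized and may compute without limit between calls. An *instance* consists of a set $\mathcal F$ and a correct oracle for it, both fixed before the algorithm starts. The algorithm *succeeds* if it outputs a point that maximizes $c$ over $\mathcal F$.

**Theorem 1.1** *For every $\delta\in(0,1/2)$ there is an $\varepsilon>0$ such that the following holds for all sufficiently large $n$. For every integer $C$ with*
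$$2\le C\le n^{(1/2-\delta)n}$$
*there is a vector $c\in\mathbb N^n$ with $|c|_\infty=C$ that has this property. Every algorithm that makes at most $2^{\varepsilon n}$ calls of* (OPT) *and* (AUG)*, all with integer objective functions of norm at most $C-1$, succeeds with probability at most $2^{-\varepsilon n}$ on some instance.*

One call of (OPT) with norm $C$ solves the problem, of course. Oracles with bounded coefficients therefore form a strict hierarchy throughout this range, with an exponential gap between any two consecutive bounds.

The closest earlier results concern the replacement of one vector by one other vector. Håstad [Hås94] constructed threshold functions that need weights $n^{(1/2-o(1))n}$ when $n$ is a power of two, and Alon and Vũ [AV97] obtained this for all $n$. Eisenbrand et al. [EHK+19] give bounds for equivalent objective functions on integer boxes. Hojny [Hoj21] shows that strong integer formulations can need exponentially large coefficients. Bounds for a single replacement do not limit an adaptive reduction, because none of its queries has to be equivalent to $c$. Our proof yields a knapsack set that is defined by one inequality of norm $C$, but by no system of fewer than $2^{\Omega(n)}$ inequalities of smaller norm (Corollary 2.8).

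The second theorem concerns the number of scaling phases.

**Theorem 1.2** *Let $1\le C<2^n$. There is a vector $c\in\mathbb N^n$ with $|c|_\infty\le C$ such that the following holds for all $1\le m\le T$. Every algorithm that makes at most $T$ calls of* (AUG)*, with at most $m$ different objective functions of arbitrary norm, succeeds with probability at most $(eT/m)^m/C$ on some instance.*

*Conversely, $m$ objective functions and $3mnC^{1/m}$ calls of* (AUG) *suffice for every $c\in\mathbb Z^n$ with $|c|_\infty\le C$.*

Worst-case examples for two particular reductions are known: for bit scaling [LPPP18] and for geometric scaling [DPP22]. They concern the total number of steps. Our theorems concern other resources, and they apply to all algorithms in the model.

Sections 2 and 3 prove the two theorems. Logarithms are to base 2, and $e^j$ denotes the $j$-th unit vector.

## 2 A Lower Bound on the Size of the Objective Functions

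We begin with the upper bound, which shows that the constant $1/2$ in Theorem 1.1 cannot be raised. The argument is the classical one for threshold functions [MTT61].

**Proposition 2.1** *For every $c\in\mathbb Z^n$ there is a vector $\bar c\in\mathbb Z^n$ with $|\bar c|_\infty\le n^{n/2}$ such that $\operatorname{sign}(\bar cz)=\operatorname{sign}(cz)$ for all $z\in\{0,\pm1\}^n$.*

**Proof.** For each $z\in\{0,\pm1\}^n$, impose $wz\ge1$ if $cz>0$, and $wz=0$ if $cz=0$. The resulting polyhedron contains $c$ and contains no line, so it has a vertex. This vertex solves a nonsingular system whose matrix and right-hand side have entries in $\{0,\pm1\}$. Multiply it by the absolute value of the determinant. Cramer's rule and Hadamard's inequality give the claim. □

For the lower bound we add one hidden point to a knapsack set $\{y: cy<\beta\}$. Hiding a point is a standard device; see, e.g., Lee, Onn, and Weismantel [LOW08]. The work lies in the choice of $c$. An algorithm with $2^{\varepsilon n}$ calls can guess $\varepsilon n$ coordinates of the hidden point, and it may then ignore the corresponding coefficients. So the equations that force the coefficients to be large must survive the erasure of a linear number of them. Repeating every coefficient $r$ times would protect against only $r-1$ erasures, and it would divide the exponent by $r$.

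We first find about $2\log C/\log n+o(n)$ numbers whose linear relations determine $C$ in a numerically stable way. We then protect these numbers with an expander code of rate close to one.

For the rest of this section $\delta$ is fixed, all constants depend on $\delta$ only, and $n$ is sufficiently large in terms of $\delta$.

### 2.1 Determining a Large Integer by Few Equations

We use the following theorem on ill-conditioned matrices.

**Theorem 2.2** (Alon and Vũ [AV97]) *The largest absolute value of an entry of $A^{-1}$, over all invertible $b\times b$ matrices $A$ with entries in $\{0,1\}$, is $b^{(1/2+o(1))b}$.*

In the next lemma, $d_j$ should be thought of as the amount by which an approximation falls short of $v_j$.

**Lemma 2.3** *Let $C$ be an integer with $\sqrt n<C\le n^{(1/2-\delta)n}$. There is a list $v=(v_1,\dots,v_\ell)$ of integers in $[0,C]$, with $v_1=C$ and $\ell\le(1-\delta)n$, that has the following property. Suppose that $\eta\ge0$ and $d\in\mathbb R^\ell$ satisfy*

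*(i) $d_j\le\eta$ whenever $v_j\le\sqrt n$, and*

*(ii) $|dz|\le\eta|z|_1$ for all $z\in\{0,\pm1\}^\ell$ with $vz=0$ and $|z|_1\le n/\log n$.*

*Then $d_1\le\eta C/6$.*

**Proof.** Put $b=\lfloor n/\log^3n\rfloor$ and let $A$ be extremal in Theorem 2.2. After permuting rows and columns, $\chi=|(A^{-1})_{11}|$ is the largest absolute value in $A^{-1}$. Define
$$q=|\det A|,\qquad u=qA^{-1}e^1,\qquad P=q\chi,\qquad L=\lceil\log(n^4P)\rceil .$$
The vector $u$ is integral, and $|u|_\infty=|u_1|=P$. Since $P$ is the absolute value of a minor of $A$, we have $P\le b^{b/2}$. Hence $L=\mathcal O(n/\log^2n)$.

*The list.* Start with the entry $C$, which is the first *target*. Append two copies of every power $2^i\le C$ with $0\le i<L$. As long as the current target $N$ is at least $2^L$, write
$$N=Pt+R,\qquad 0\le R<P,$$
and append the $b$ entries $t|u_1|,\dots,t|u_b|$ together with the new target $N'=qt$.

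All entries lie in $[0,C]$, and $n^4\le N'\le N/\chi$. There are thus at most $\log C/\log\chi$ such stages, and
$$\ell\le1+2L+(b+1)\frac{\log C}{\log\chi}\le(1-2\delta+o(1))\,n .$$
Every relation used below has at most $\max\{b+1,L+2\}\le n/\log n$ terms, so (ii) applies to it. We write $d(N)$ for the component of $d$ that belongs to the list entry $N$.

*Powers of two.* Let $D_i$ be the larger of the two components of $d$ that belong to the copies of $2^i$. By (i), $D_i\le\eta$ for $i\le i_0=\lfloor\log\sqrt n\rfloor$. By (ii), $D_{i+1}\le2D_i+3\eta$. Therefore $D_i+3\eta\le4\eta\,2^{i-i_0}$ for $i\ge i_0$, and for all $i$
$$D_i\le\eta+8\eta\,2^i/\sqrt n. \tag{1}$$

*The last target.* The last target $N$ satisfies $\sqrt n<N<2^L$. It is a sum of $k\le1+\log N$ distinct powers from the list. By (ii) and (1),
$$d(N)\le(2k+1)\eta+8\eta N/\sqrt n\le\rho_0\,\eta N,\qquad\text{where }\rho_0=\frac{11+\log n}{\sqrt n}.$$

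*One stage.* Consider consecutive targets $N$ and $N'$, and assume $d(N')\le\rho\eta N'$ with $\rho\ge\rho_0$. Choose signs $\sigma_j\in\{\pm1\}$ with $u_j=\sigma_j|u_j|$, and put $f_j=\sigma_j\,d(t|u_j|)$. Each row of the identity $A(tu)=N'e^1$ is a relation among list entries. Hence
$$Af=d(N')\,e^1+r\qquad\text{with }|r|_\infty\le(b+1)\eta .$$
Multiplying by $\sigma_1$ times the first row of $A^{-1}$ gives
$$d(t|u_1|)\le\chi\,d(N')+\chi\,b(b+1)\eta\le\rho\eta Pt+\chi n^2\eta .$$
Now apply (ii) to $N=t|u_1|+R$, with $R$ written in binary, and use (1):
$$d(N)\le\rho\eta Pt+\chi n^2\eta+8\eta R/\sqrt n+(2L+2)\eta\le\Big(\rho+\frac2{n^2}\Big)\eta N .$$
The last step uses $8/\sqrt n\le\rho$ and $N\ge n^4P\ge n^4\chi$.

There are at most $n$ stages. Hence $d_1\le(\rho_0+2/n)\eta C\le\eta C/6$. □

### 2.2 Protecting the Coefficients Against Erasure

Fix an integer $g$ with $(g-1)/(g+4)>1-\delta$, and put
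$$M=\lfloor n/(g+4)\rfloor,\qquad\Delta=7g .$$
We need a standard expansion property of random graphs.

**Lemma 2.4** *There are a constant $\alpha_0>0$ and a $\Delta$-regular bipartite multigraph, with $M$ left and $M$ right nodes, in which every set of $s\le\alpha_0M$ left nodes has at least $(\Delta-\frac32)s$ neighbors.*

**Proof.** Take the union of $\Delta$ independent random perfect matchings. Fix a set of $s\le M/(2\Delta)$ left nodes and reveal its $\Delta s$ edges one at a time. Each edge ends in a node seen before with conditional probability at most $\Delta s/(M-s)\le2\Delta s/M$. The probability that some set of size $s$ has more than $3s/2$ such edges is therefore at most
$$\Big(\frac{eM}s\Big)^s\,2^{\Delta s}\Big(\frac{2\Delta s}M\Big)^{3s/2}=\Big(e\,2^\Delta(2\Delta)^{3/2}\sqrt{s/M}\Big)^s .$$
For small $\alpha_0$ and $1\le s\le\alpha_0M$ this is at most $3^{-s}$. These bounds sum to less than one. □

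We now construct $c$. Form $M$ disjoint *blocks* of $g+4$ coordinates each, and identify them with the left nodes. The right nodes are called *checks*. Coordinates outside the blocks get cost $0$.

Each block has $g$ *code coordinates*. Its $\Delta$ edges are distributed among them, seven to each. Let $H_{hj}$ be the number of edges between the check $h$ and the coordinate $j$; this is zero unless $j$ is a code coordinate. Every row of the matrix $H$ has sum $\Delta$.

By Bertrand's postulate there is a prime $p$ with $C/2<p\le C$. Choose a column basis of $H$ over the field with $p$ elements. At least $(g-1)M\ge(1-\delta)n$ code coordinates lie outside this basis. As their costs we use the list of Lemma 2.3, padded with zeros. If $C\le\sqrt n$, we use zeros only. The basis coordinates then receive costs in $\{0,\dots,p-1\}$ such that
$$Hc\equiv0\pmod p. \tag{2}$$

Three further coordinates of each block get the costs $1$, $p$, and $C$. To define the last one, distribute the other $g+3$ coordinates of the block one by one over two *halves*, always choosing a half of least current cost. The costs of the two halves then differ by at most $C$. The last coordinate gets this difference as its cost and joins the cheaper half.

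Thus $c\in\mathbb N^n$, $|c|_\infty=C$, and every block is split into two halves of equal cost.

We call $z\in\{0,\pm1\}^n$ *scattered* if it has at most one nonzero entry in each block and none outside the blocks. A vector *avoids* a set of blocks if it vanishes on them. The next lemma says that any signed sum of a few code coefficients can be reproduced elsewhere, again with coefficients $0$ and $\pm1$. Its proof adapts the unique-neighbor argument for expander codes [SS96], preceded by a closure step of the kind used in proof complexity [AR01].

Put $\kappa=12\Delta^2$ and $\alpha=\min\{\alpha_0/5,\,1/(\kappa+4)\}$.

**Lemma 2.5** *Let $s$ be an integer with $1\le s\le\alpha M$, and let $Z$ be a set of at most $s$ blocks. Let $z\in\{0,\pm1\}^n$ be supported on code coordinates in $Z$. Then there is a scattered vector $z'$ that avoids $Z$ and satisfies $cz'=cz$ and $|z'|_1\le\kappa s$.*

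**Proof.** Define the *excess* of a set of edges as its cardinality minus the number of checks it meets. The excess cannot decrease when edges are added. By Lemma 2.4, the edges of $k\le\alpha_0M$ blocks have excess at most $3k/2$.

*Closure.* Start with $U=Z$. While some block outside $U$ has at least two edges to neighbors of $U$, add it to $U$. Each addition raises the excess of the edges of $U$ by at least two. After $3s+1$ additions we would have at most $4s+1\le\alpha_0M$ blocks with excess at least $6s+2>\frac32(4s+1)$, which is impossible. So the process ends with $|U|\le4s$.

Let $\Gamma$ be the set of neighbors of $U$. Then $|\Gamma|\le4\Delta s$, and every block outside $U$ has at most one edge to $\Gamma$.

*Ordering.* Let $W$ be a nonempty set of code coordinates in $U$. It meets at most $\min\{|W|,4s\}$ blocks, so its $7|W|$ edges have excess at most $3|W|/2$. Hence at most $3|W|$ of these edges share their check with another one of them. Some $j\in W$ therefore has four edges, each of which is the only edge from $W$ at its check.

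Removing such coordinates one after another, we order the code coordinates of $U$ as $j_1,j_2,\dots$. Each $j_i$ has four *private* checks. These are joined to $j_i$ by exactly one edge and are not joined to any later coordinate. In particular, no check is private for two coordinates.

*Elimination.* We construct a vector $y\in\{0,\pm1\}^M$, supported on the private checks, such that $(H^{\mathsf T}y)_j=z_j$ for all code coordinates $j$ in $U$. Start with $y=0$ and treat the coordinates in reverse order.

When $j_i$ is reached, $y$ still vanishes on its private checks. Its three other edges contribute at most $3$ in absolute value to $(H^{\mathsf T}y)_{j_i}$. The required correction is thus an integer of absolute value at most $4$, and we distribute it over the four private checks. This does not affect the coordinates treated before.

The vector $z''=z-H^{\mathsf T}y$ avoids $U$. It is scattered, because $y$ is supported on $\Gamma$ and every other block has at most one edge to $\Gamma$. Moreover, $|z''|_1\le\Delta|\Gamma|\le4\Delta^2s$. By (2), $cz-cz''=y^{\mathsf T}Hc=kp$ for an integer $k$ with
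$$|k|\le|\Gamma|\,\Delta C/p\le8\Delta^2s .$$
Choose $|k|$ blocks outside $U$ on which $z''$ vanishes. They exist because $(4+\kappa)s\le M$. In each of them, put the entry $\operatorname{sign}(k)$ on the coordinate that was given cost $p$. The resulting vector is $z'$. □

### 2.3 Recovering the Largest Coefficient from Signs

We now show that an integer vector must have norm at least $C$ if it agrees in sign with $c$ on short scattered vectors. This remains true when an arbitrary small set of blocks is exempted. Put $\Lambda=7\kappa^3$.

**Proposition 2.6** *Let $s$ be an integer with $1+n/\log n\le s\le\alpha M/\Lambda$, and let $Z_0$ be a set of at most $s$ blocks. Suppose that $w\in\mathbb Z^n$ satisfies*
$$cz>0\ \Longrightarrow\ wz>0 \tag{3}$$
*for every scattered $z$ that avoids $Z_0$ and has $|z|_1\le\Lambda s$. Then $|w|_\infty\ge C$.*

**Proof.** Every block has a coordinate that was given cost $1$. Among these coordinates outside $Z_0$, choose $j_0$ so that $\gamma=w_{j_0}$ is smallest. By (3), $\gamma\ge1$. Put $\eta=\gamma-1$, and let $Z_1$ consist of $Z_0$ and the block of $j_0$.

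Applying (3) to $e^{j_0}+z$ and $e^{j_0}-z$, and using that $w$ is integral, we obtain
$$|wz|\le\eta\quad\text{for all scattered $z$ avoiding $Z_1$ with $cz=0$ and $|z|_1<\Lambda s$.} \tag{4}$$

Suppose first that $C\le\sqrt n$. Apply (4) to a coordinate of cost $C$ minus $C$ coordinates of cost $1$, all in different blocks outside $Z_1$. This gives $|w|_\infty\ge\gamma C-\eta\ge C$. From now on let $C>\sqrt n$.

Call $z\in\{0,\pm1\}^n$ *short* if it is supported on at most $s-1$ code coordinates. These may lie in $Z_1$. The blocks met by a short $z$, together with $Z_1$, number at most $2s$. Lemma 2.5 therefore provides a scattered vector $\varphi(z)$ that avoids $Z_1$, with
$$c\varphi(z)=cz\qquad\text{and}\qquad|\varphi(z)|_1\le2\kappa s .$$
We choose these vectors so that $\varphi(-z)=-\varphi(z)$.

The map $\varphi$ need not be additive, but $w\varphi$ is nearly so. We claim that if a short vector $z$ is split as $z=z^1+z^2$ with disjoint supports, then
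$$|w\varphi(z)-w\varphi(z^1)-w\varphi(z^2)|\le3\eta. \tag{5}$$

To see this, apply Lemma 2.5 to $z^1$ and to the set consisting of $Z_1$ and the blocks met by $z$, $\varphi(z)$, and $\varphi(z^1)$. This set has at most $5\kappa s$ elements. We get a scattered vector $r^1$ that avoids it, with $cr^1=cz^1$ and $|r^1|_1\le5\kappa^2s$.

Next apply the lemma to $z^2$ and to the set consisting of $Z_1$ and the blocks met by $z$, $\varphi(z)$, $\varphi(z^2)$, and $r^1$. This set has at most $6\kappa^2s\le\alpha M$ elements. We get a scattered vector $r^2$ that avoids it, with $cr^2=cz^2$ and $|r^2|_1\le6\kappa^3s$.

The three vectors
$$\varphi(z)-r^1-r^2,\qquad r^1-\varphi(z^1),\qquad r^2-\varphi(z^2)$$
are scattered, avoid $Z_1$, have cost zero, and have fewer than $\Lambda s$ nonzero entries. Adding the three inequalities (4) proves (5).

For a code coordinate $j$ define
$$d_j=\gamma c_j-w\varphi(e^j).$$
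We verify the hypotheses of Lemma 2.3, with $3\eta$ in place of $\eta$, on the coordinates that carry the list.

For (i), let $c_j\le\sqrt n$. Subtract from $\varphi(e^j)$ the designated coordinates of cost $1$ in $c_j$ blocks that lie outside $Z_1$ and are not met by $\varphi(e^j)$. By (4) and the choice of $\gamma$, we get $w\varphi(e^j)\ge\gamma c_j-\eta$. Thus $d_j\le\eta$.

For (ii), let $z\ne0$ be short with $cz=0$. Then $|w\varphi(z)|\le\eta$ by (4). Using (5) exactly $|z|_1-1$ times, we obtain
$$\Big|\sum_jz_jd_j\Big|=\Big|\sum_jz_j\,w\varphi(e^j)\Big|\le\eta+3\eta(|z|_1-1)\le3\eta|z|_1 .$$
Since $n/\log n\le s-1$, this covers all vectors required in (ii).

Let $j$ be the code coordinate that carries $v_1=C$. Lemma 2.3 gives $d_j\le\eta C/2$. Take a coordinate $i$ of cost $C$ in a block that lies outside $Z_1$ and is not met by $\varphi(e^j)$. A last application of (4), to $e^i-\varphi(e^j)$, yields
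$$w_i\ge w\varphi(e^j)-\eta\ge\gamma C-\eta C/2-\eta\ge(\gamma-\eta)C=C .\qquad\square$$

### 2.4 Hiding the Optimal Point

Let $X$ be the set of the $2^M$ incidence vectors obtained by selecting one half in every block. All of them have the same cost $\beta=\frac12\sum_jc_j>0$. Put
$$\mathcal F_0=\{y\in\{0,1\}^n: cy\le\beta-1\}.$$
We say that $w$ *exposes* a point $x\in X$ if $wx>wy$ for all $y\in\mathcal F_0$. Let $s_0=\lfloor\alpha M/(\Lambda+1)^4\rfloor$, and note that $s_0=\Omega(n)$.

**Proposition 2.7** *A vector $w\in\mathbb Z^n$ with $|w|_\infty<C$ exposes at most a fraction $\exp(-s_0/8)$ of $X$.*

**Proof.** Suppose that $w$ exposes a larger fraction. Let $a_i\ge0$ be the absolute difference between the $w$-values of the two halves of block $i$. Number the blocks so that $a_1\ge\dots\ge a_M$.

The *loss* of $x\in X$ is $\max_{x'\in X}wx'-wx$. For a uniformly random $x$ it is distributed as $\sum_ia_i\xi_i$, with independent fair bits $\xi_i$. If a point is exposed, so is every point whose loss is not larger.

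Put $a_i'=\min\{a_i,a_{s_0}\}$ and $S=\sum_ia_i'$. We claim that all points of loss at most $S/4$ are exposed. For $S=0$ this holds because some point is exposed. For $S>0$ we have $\sum_i(a_i')^2\le a_{s_0}S$ and $S\ge s_0a_{s_0}$. Hoeffding's inequality [Hoe63] then gives
$$\Pr\Big[\sum_ia_i\xi_i\le\frac S4\Big]\le\Pr\Big[\sum_ia_i'\xi_i\le\frac S4\Big]\le\exp\Big(-\frac{2(S/4)^2}{\sum_i(a_i')^2}\Big)\le\exp(-s_0/8).$$
So some exposed point has loss greater than $S/4$, and the claim follows.

Let $s_k=(\Lambda+1)^ks_0$. The four index ranges $s_k<i\le s_{k+1}$, for $k=0,1,2,3$, are disjoint, and $a_i=a_i'$ on them. On one of them the $a_i$ sum to at most $S/4$. For this $k$, put $s=s_k$ and let $Z_0$ consist of the first $s$ blocks. The chosen range has length $\Lambda s$. Because the $a_i$ are sorted, their sum over any set of at most $\Lambda s$ blocks outside $Z_0$ is at most $S/4$.

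Let $z$ be scattered and avoid $Z_0$, with $|z|_1\le\Lambda s$ and $cz>0$. We define a point $x\in X$. In a block containing an entry $z_j=1$, select the half that contains $j$. In a block containing an entry $z_j=-1$, select the half that does not contain $j$. In all other blocks, select a half of maximal $w$-value.

The loss of $x$ is at most $S/4$, so $x$ is exposed. The point $x-z$ is a 0/1-vector of cost less than $\beta$, so it lies in $\mathcal F_0$. Hence $wz>0$.

We have verified (3), and $s$ lies in the range required by Proposition 2.6. That proposition gives $|w|_\infty\ge C$, a contradiction. □

**Proof of Theorem 1.1.** For $x^*\in X$ let $\mathcal F(x^*)=\mathcal F_0\cup\{x^*\}$. This set contains $0$, and $x^*$ is its only optimal point with respect to $c$.

Fix oracles for $\mathcal F_0$. We may even let (AUG) report when its input point is infeasible. Let the oracles for $\mathcal F(x^*)$ give the same answers as those for $\mathcal F_0$ whenever these answers are correct. If $w$ does not expose $x^*$, then $w$ has the same maximum over both sets. So the answers can differ only if the objective function exposes $x^*$, or if the input point is $x^*$.

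Fix the random choices of the algorithm and run it on $\mathcal F_0$, for at most $T$ calls of norm less than $C$. It can succeed on $\mathcal F(x^*)$ only if, in this run, one of its objective functions exposes $x^*$, one of its input points is $x^*$, or its output is $x^*$. For a uniformly random $x^*\in X$, Proposition 2.7 bounds the probability of this event by
$$T\exp(-s_0/8)+(T+1)2^{-M}.$$
Average over the random choices of the algorithm. Then for some $x^*$ the success probability obeys the same bound. Since $s_0$ and $M$ are both $\Omega(n)$, the bound is at most $2^{-\varepsilon n}$ when $T\le2^{\varepsilon n}$ and $\varepsilon$ is small enough. □

The construction also has a consequence that involves no oracle. A system of inequalities whose 0/1-solutions are exactly $\mathcal F_0$ must cut off every point of $X$. An inequality that is valid for $\mathcal F_0$ cuts off only points that its left-hand side exposes. Proposition 2.7 therefore implies the following.

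**Corollary 2.8** *Let $\delta$, $n$, and $C$ be as in Theorem 1.1. There is a subset of $\{0,1\}^n$ that is defined by one inequality with coefficients in $\{0,\dots,C\}$ and has the following property. Every system $Bx\le b$ in the same $n$ variables, with the same 0/1-solutions and with an integer matrix $B$ whose entries have absolute value at most $C-1$, has $2^{\Omega(n)}$ rows.*

## 3 A Lower Bound on the Number of Objective Functions

This section proves Theorem 1.2. The idea is to let the oracle return improving points that do not depend on the instance. The algorithm then learns something only when the oracle reports that there is no improvement, and this is informative only once for each objective function. The resulting count is familiar from the egg-dropping puzzle.

**Proof of Theorem 1.2.** Choose $k\le n$ with $2^{k-1}\le C<2^k$, and put $c=(1,2,\dots,2^{k-1},0,\dots,0)$. For $\tau\in\{0,\dots,2^k-1\}$ let
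$$\mathcal F_\tau=\{x\in\{0,1\}^n: cx\le\tau\}.$$
The optimal value over $\mathcal F_\tau$ is $\tau$, so different values of $\tau$ require different outputs.

A call $(w,x)$ is *trivial* if $x$ maximizes $w$ over the whole cube. For any other call, let $y(w,x)$ minimize $c$ over $\{y\in\{0,1\}^n: wy>wx\}$, with ties broken by a fixed rule.

The oracle for $\mathcal F_\tau$ answers "none" if the call is trivial or if $wx$ equals the maximum of $w$ over $\mathcal F_\tau$. Otherwise it returns $y(w,x)$. This is correct for every $x\in\mathcal F_\tau$: if some improving point has cost at most $\tau$, then so does the cheapest improving point. On infeasible points $x$, where (AUG) prescribes nothing, the oracle follows the same rule.

A call is *decisive* if it is the first nontrivial call with its objective function that is answered by "none". A run has at most $m$ decisive calls.

Fix the random choices of the algorithm. We claim that the positions of the decisive calls determine the whole run. Indeed, suppose the run is known up to a call $(w,x)$. There are three cases.

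- The call is trivial. Then the answer is "none".
- The call is nontrivial, and $w$ occurred in an earlier decisive call. That call revealed the maximum of $w$ over $\mathcal F_\tau$, which determines the present answer.
- The call is nontrivial, and $w$ occurred in no earlier decisive call. Then the answer is "none" if the present position is decisive, and $y(w,x)$ otherwise.

There are thus at most $\sum_{i\le m}\binom Ti\le(eT/m)^m$ possible outputs. For a uniformly random $\tau$, the success probability is at most $(eT/m)^m/2^k$. Averaging over the random choices gives the lower bound.

For the converse we run the algorithm of [SWZ95] in base $B=\lceil(C+1)^{1/m}\rceil\le3C^{1/m}$. Let $c^{(i)}$ be $c/B^{m-i}$, rounded toward zero in each coordinate. Then $c^{(0)}=0$, $c^{(m)}=c$, and $|c^{(i)}-Bc^{(i-1)}|_\infty\le B-1$. A point that is optimal for $c^{(i-1)}$ is therefore within $n(B-1)$ of the optimal value for $c^{(i)}$. Each of the $m$ phases takes at most $n(B-1)+1\le nB$ calls. □

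**Corollary 3.1** *Consider algorithms that make polynomially many calls of* (AUG) *and succeed with probability at least $1/2$. For objective functions of norm at most $C<2^n$, the number of different objective functions needed in the worst case is $\Theta(1+\log C/\log n)$. Without a bound on the norm, it is $\Omega(n/\log n)$ and $\mathcal O(n)$.*

The last upper bound follows by applying Proposition 2.1 first.

## 4 Concluding Remarks

Bit scaling never presents a coefficient larger than those of its input. Theorem 1.1 shows that, for every input norm from $2$ up to $n^{(1/2-\delta)n}$, no black-box reduction with subexponentially many calls can guarantee less. Above $n^{n/2}$ the norm can always be reduced, although Proposition 2.1 does not give a polynomial time method for doing so.

Both theorems are statements about oracles, and particular classes of feasible sets may behave better. Theorem 1.1 remains valid if membership tests are allowed, as its proof shows. The proof of Theorem 1.2 does use their absence, since membership tests would find $\tau$ by binary search.

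Two questions are not settled here. One is the factor $\log n$ between the last two bounds of Corollary 3.1. The other is the exact number of calls of (AUG) that is needed when neither the size nor the number of the objective functions is restricted.
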